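# Optimal Coresets for k-Means, and Smaller Ones for k-Median, in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to a constant factor, the worst-case size of a $(k,\varepsilon)$-coreset for $k$-means clustering in $\mathbb R^d$, for every fixed $d\ge3$ and every $k\ge\log(1/\varepsilon)$. It is $\Theta\big(k(\varepsilon^{-2}\log(1/\varepsilon))^{d/(d+3)}\big)$. For $k$-median we obtain strictly smaller coresets, and show that a power of $\log(1/\varepsilon)$ is still necessary. For constant $k\ge2$, the optimal size for both problems is $\Theta(\varepsilon^{-2d/(d+3)})$.

## 1 Introduction

To cluster a set $P$ of $n$ points in $\mathbb R^d$, one places $k$ centers and charges every point for its distance to the closest center. The total charge is the *$k$-median* price. Charging squared distances gives the *$k$-means* price. A *$(k,\varepsilon)$-coreset* is a weighted set whose price is within a factor $1\pm\varepsilon$ of the price of $P$, wherever the centers are placed.

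Har-Peled and Mazumdar [HM04] built coresets of size $O(k\varepsilon^{-d}\log n)$, and Har-Peled and Kushal [HK04] removed the dependence on $n$. We stay in their setting, where $d$ is a constant, and ask for the true dependence on $k$ and $\varepsilon$.

**$k$-median clustering.** The coreset of [HK04] has size $O(k^2/\varepsilon^d)$. Sampling reduces this to $\widetilde O(k/\varepsilon^2)$ in fixed dimension [FL11, CSS21]. In unrestricted dimension the answer is $\widetilde\Theta(\min\{k^{4/3}\varepsilon^{-2},k\varepsilon^{-3}\})$ [CLSS22, CLS+22, HLW24, HHLX26], but the hard instances are high dimensional. On the line, Huang *et al.* [HHHW23] proved a lower bound of $\Omega(k/\varepsilon)$ for $k\ge2$. For a single center, Afshani and Schwiegelshohn [AS24] obtained $\widetilde\Theta(\varepsilon^{-d/(d+1)})$.

**$k$-means clustering.** Here [HK04] gives $O(k^3/\varepsilon^{d+1})$, and sampling again gives $\widetilde O(k/\varepsilon^2)$ [CSS21]. In unrestricted dimension the works above give $\widetilde\Theta(\min\{k^{3/2}\varepsilon^{-2},k\varepsilon^{-4}\})$. Chakraborty *et al.* [CMRT26] reach $\widetilde O((k/\varepsilon^2)^{d/(d+1)})$ for both problems, under assumptions on the distribution of the data.

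**Our Results.** Fix $d\ge3$, let $k\ge2$, let $\varepsilon$ be sufficiently small, and put $L=\ln(1/\varepsilon)$. Up to constant factors, each of our bounds has the form
$$k\,(\Lambda/\varepsilon^2)^{d/(d+3)},$$
with $\Lambda$ as in the table. The constant $\gamma>0$ depends only on $d$.

| | upper bound | lower bound |
|---|---|---|
| $k$-means | $\min\{L,k^8\}$ | $\min\{L,k\}$ |
| $k$-median | $\min\{L^{1-\gamma},k^8\}$ | $\min\{L,k\}^{(d-1)/(d+1)}$ |

Our coresets are weighted subsets of $P$, while the lower bounds allow arbitrary points of $\mathbb R^d$. The table has three consequences.

- For $k\ge L$ the $k$-means bounds match. In $\mathbb R^3$, for example, the optimal size is $\Theta(k\sqrt{\log(1/\varepsilon)}/\varepsilon)$.
- For constant $k$ the bounds match for both problems, and there is no logarithm.
- For $k\ge L$, $k$-median has asymptotically smaller coresets than $k$-means. For neither problem is $O(k\varepsilon^{-2d/(d+3)})$ achievable.

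As in [HK04], we arrange for local errors to cancel. We form small groups of nearby points, and shift weight inside each group without changing the integral of any affine function. Such groups, combined with partial coloring, were used by Matoušek [Mat96] and Siegel [Sie23] to approximate zonoids, where the exponent $2d/(d+3)$ already appears [BLM89]. We need groups that suit all convex functions at once. To find them we use volume products, as in polytope approximation [AM23], and a minimax argument in the spirit of spanning trees with low crossing number [CW89].

For the lower bound, we place two bunches of $b$ centers on opposite sides of a cube. Their Voronoi cells meet in $b^2$ facets. The position of a center carries about $L$ useful bits, so for $b$ up to order $L$ all these facets can be made to err in the same direction. We then take many copies of the cube and attack only a few, following Huang, Li and Wu [HLW24]. Our use of ridge functions with vanishing moments is related to that of Siegel and Xu [SX21].

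Section 2 gives the construction and the $k$-means bound. Section 3 refines the analysis for $k$-median. Section 4 proves the lower bounds, and Section 5 lists what remains open.

## 2 Coreset for k-means

Everything in this section applies to $k$-median as well.

### 2.1 Preliminaries

Fix $d\ge3$ and $z\in\{1,2\}$. We write $A\lesssim B$ for $A=O(B)$. All implied constants depend only on $d$.

**Prices and coresets.** Weighted sets are finite and have positive weights $w_p$. A *query* is a nonempty set $C\subset\mathbb R^d$ of at most $k$ centers. Put $f_C(x)=\mathbf d(x,C)^z$ and $\nu_C(P)=\sum_pw_pf_C(p)$, and let $\nu_{\rm opt}$ be the minimum of $\nu_C(P)$. A weighted set $S\subset\mathbb R^d$ is a $(k,\varepsilon)$-coreset if $|\nu_C(S)-\nu_C(P)|\le\varepsilon\nu_C(P)$ for all queries.

**Convex functions.** For a finite set $G$ with mean $\overline m$, let $J_\varphi(G)=\frac1{|G|}\sum_{p\in G}\varphi(p)-\varphi(\overline m)$. For a function $g$ on a cube, let $\operatorname{dc}(g)$ be the least $K$ such that $g$ is a difference of two convex $K$-Lipschitz functions. Such functions extend to $\mathbb R^d$ with the same $K$. The identity
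$$\min_i(\varphi_i-\psi_i)=\sum_i\varphi_i-\max_i\Big(\psi_i+\sum_{j\ne i}\varphi_j\Big)$$
shows that $\operatorname{dc}(\min_ig_i)\le\sum_i\operatorname{dc}(g_i)$.

**Slabs.** Let $\xi$ be a standard Gaussian vector. A *slab* is a condition $|\langle\xi,v\rangle|\le t$ that fails with probability at most $1/2$. The *risk* of a countable family of slabs is the sum of the failure probabilities. By Šidák's lemma [Šid67], the probability that all the slabs hold is at least the product of their probabilities. So a family of risk $T$ holds with probability at least $e^{-2T}$.

**Theorem 2.1 ([RR23])** *For all $\alpha,\beta>0$ there is a constant $c$ with the following property. If $K\subseteq\mathbb R^n$ is symmetric and convex with Gaussian measure at least $e^{-\alpha n}$, and $H$ is a subspace of dimension at least $\beta n$, then some $x\in cK\cap H\cap[-1,1]^n$ has at least $\beta n/2$ coordinates equal to $\pm1$.*

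**Lemma 2.2** *Let $\mathcal V$ be a subset of a Euclidean unit ball that has $\delta$-nets of size at most $m(2/\delta)^B$ for all $0<\delta\le1$, where $B\ge1$. Then a family of slabs of risk at most $me^{-B}$ implies $|\langle\xi,v\rangle|\lesssim\sqrt B\,|v|^{1-1/(4d)}$ for all $v\in\mathcal V$.*

*Proof:* Let $N_j\subseteq\mathcal V$ be a $2^{-j}$-net. The atoms of level $j$ are the points of $N_j$ of norm at most $3\cdot2^{-j}$, and the differences between each point of $N_{j+1}$ and a nearest point of $N_j$. For each atom $a$ require $|\langle\xi,a\rangle|\le c\sqrt{B(j+1)}\,2^{-j}$. There are at most $2m2^{(j+2)B}$ atoms of level $j$, so a large constant $c$ gives the stated risk.

If $2^{-i-1}<|v|\le2^{-i}$, then $v$ is a limit of sums having at most two atoms of each level $j\ge i$. Hence $|\langle\xi,v\rangle|\lesssim\sqrt{B(i+1)}\,2^{-i}$. ■

### 2.2 One Cube

Let $q=d+3$. Consider $m\ge m_0$ points in a cube of diameter $r$, where $m_0$ is a large constant. Put $h=m^{-1/d}$, and lay down a grid of *cells* of side $hr$. A point has *level* $M\in\{1,2,4,\dots\}$ if its cell contains at least $M$ and fewer than $2M$ of the points.

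**Lemma 2.3** *There is a family of $q$-point groups $G$, each of diameter $O(hr)$ and made of points of one level, with weights $\pi_G\ge0$, such that:*

*(i) $\sum_{G\ni p}\pi_G\le1$ for every point $p$, and $\sum_G\pi_G\ge m/(2q)$;*

*(ii) for every level $M$ and every convex $1$-Lipschitz $\varphi$,*
$$\sum_{G\text{ of level }M}\pi_GJ_\varphi(G)\lesssim M^{-1/(2d)}\,rh^2m .$$

*Proof:* Take $r=1$, with the origin in the cube. Fix $M$ and $\varphi$. Let $\eta=Kh^2M^{-1/(2d)}$ for a large constant $K$. For large $m_0$ we have $\eta\le1$. The $\sqrt\eta$-neighborhood of the points of level $M$ has volume at most $v=O(K^{d/2}/M)$.

Let $\Phi=\varphi+|\cdot|^2$, choose a subgradient $u_p$ of $\Phi$ at each point $p$, and put
$$\Phi_p(y)=\Phi(p+y)-\Phi(p)-\langle u_p,y\rangle,\qquad S_p=\{y:\Phi_p(y)\le\eta\}.$$
The convex body $S_p$ lies between the balls of radii $\eta/3$ and $\sqrt\eta$ about the origin. Thus the sets $p+S_p/2$ lie in a region of volume $v$, and the sets $u_p+\eta S_p^\circ$ lie in a ball of radius $6$, where $S_p^\circ$ is the polar body. Mahler's classical bound $\operatorname{vol}(S_p)\operatorname{vol}(S_p^\circ)\gtrsim1$ gives
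$$\operatorname{vol}(p+S_p/2)/v+\operatorname{vol}(u_p+\eta S_p^\circ)\gtrsim\eta^{d/2}/\sqrt v .$$
So there is a number $t_M\lesssim\sqrt v\,\eta^{-d/2}\lesssim K^{-d/4}M^{-1/4}m$ such that, among any more than $t_M$ points of level $M$, some $q$ points have sets of the same kind with a common point. Call these $q$ points $G$.

We claim that an affine function $\ell\le\Phi$ satisfies $\Phi-\ell\le\eta$ on $G$.

- Suppose the sets $p+S_p/2$ share a point $x$. Let $\ell$ support $\Phi$ at $x$, and write $x=p+y$. Then
$$\Phi(p)-\ell(p)\le\Phi(p)-2\Phi(p+y)+\Phi(p+2y)\le\Phi_p(2y)\le\eta .$$
- Suppose the sets $u_p+\eta S_p^\circ$ share a point $u$. By convexity, $\langle u-u_p,y\rangle\le\eta+\Phi_p(y)$ for all $y$. So each $p\in G$ minimizes $\Phi-\langle u,\cdot\rangle$ up to $\eta$, and we take the supporting function of slope $u$.

Hence $J_\varphi(G)+J_{|\cdot|^2}(G)\le\eta$. This gives $J_\varphi(G)\le\eta$ and $\operatorname{diam}G\le2\sqrt{q\eta}$.

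Removing groups greedily, we get disjoint groups of this diameter that miss at most $t_M$ points of level $M$ and satisfy $\sum J_\varphi(G)\le\eta m$. This sum is linear in $\varphi$, and $\varphi$ ranges over a convex set. By the minimax theorem, a single distribution on such packings has expected sum at most $\eta m$ for every $\varphi$. Let $\pi_G$ be the probability that $G$ is used. Finally, $\sum_Mt_M\le m/2$ when $K$ is large. ■

### 2.3 Extending to the Whole Point Set

#### 2.3.1 Construction

We describe one round, which deletes a constant fraction of the points. Let $P$ have $n$ distinct points, and assume that $\lambda=n/k$ exceeds a large constant. Put
$$u=\nu_{\rm opt}/n,\qquad \sigma=\lambda^{1/2-3/(2d)}\ge1 .$$

Let $A$ consist of an optimal set of centers, together with one point from every minimal (half-open) dyadic cube that holds more than $\lambda$ points of $P$. These cubes are disjoint, so $|A|\le2k$.

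Partition $\mathbb R^d\setminus A$ into the maximal dyadic cubes $Q$ with $\mathbf d(Q,A)\ge2r_Q$, where $r_Q=\operatorname{diam}Q$. Keep the cubes that meet $P$. Each holds at most $\lambda$ points. Let $a_Q\in A$ be closest to $Q$. By maximality,
$$2r_Q\le\mathbf d(x,A)\le|x-a_Q|\le7r_Q\qquad(x\in Q).$$
Let $P_a$ be the set of points in the cubes with $a_Q=a$, and let $W_a$ be its weight.

A point $p\in P\cap Q$ is *active* if $w_pr_Q^z\le12u$ and $w_p\le12W_{a_Q}/\lambda$. These conditions fail for at most $n/12$ and $n/6$ points, respectively, so at least $n/2$ points are active. Let $m_Q$ be the number of active points in $Q$, and let $w_Q$ be their largest weight (zero if there are none).

Call $Q$ *dense* if $m_Q\ge m_0$. Apply Lemma 2.3 to the active points of each dense cube. For each group $G$, choose a unit vector $x_G\in\mathbb R^P$ supported on $G$ such that
$$\sum_px_G(p)w_p\ell(p)=0$$
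for every affine $\ell$ and for $\ell=|\cdot-a_Q|^z$. These are $d+2<q$ linear conditions.

Split the other active points of each $P_a$ into triples, leaving at most two over. Give each triple the weight $\pi_G=1$, and a unit vector $x_G$ satisfying the same equation for $\ell=1$ and $\ell=|\cdot-a|^z$.

With independent standard Gaussians $\xi_G$, define
$$X=\sum_G\xi_G\sqrt{\pi_G}\,x_G,\qquad \mathcal E(C)=\sum_pX(p)w_pf_C(p).$$
By Lemma 2.3 (i), the covariance of $X$ is at most the identity and has trace $\Omega(n)$. We always impose the slabs $|X(p)|\le1$, which have total risk at most $n$.

**Lemma 2.4** *Suppose that a family of slabs of risk $O(n)$ implies $|\mathcal E(C)|\le\delta\nu_C(P)$ for all queries. Then $P$ has a weighted subset of size $(1-\Omega(1))n$ that is a $(k,O(\delta))$-coreset.*

*Proof:* Let $K$ be the symmetric convex set of all $x$ with $|\sum_px(p)w_pf_C(p)|\le\delta\nu_C(P)$ for every query. Then $\Pr[X\in K]\ge e^{-O(n)}$.

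For some constant $c>0$, the eigenvectors of the covariance with eigenvalue at least $c$ span a subspace $H$ of dimension $\Omega(n)$. Decreasing the covariance of a centered Gaussian can only increase the measure of a symmetric convex set (Anderson's inequality). So $c^{-1/2}(K\cap H)+H^\perp$ has standard Gaussian measure at least $e^{-O(n)}$.

Theorem 2.1 gives $x\in O(1)K\cap[-1,1]^P$ with $\Omega(n)$ coordinates equal to $\pm1$. After negating $x$ if needed, $\Omega(n)$ of them equal $-1$. Use the weights $w_p(1+x(p))$. ■

#### 2.3.2 Correctness

Fix a query $C$, and put $Y=\nu_C(P)/n\ge u$. Note that
$$kY\sigma=\lambda^{-(d+3)/(2d)}\,\nu_C(P).\tag{1}$$
For a cube $Q$, write $a=a_Q$, $r=r_Q$ and $D_Q=\mathbf d(a,C)$, and define
$$g_Q=f_C-f_C(a)-|\cdot-a|^z,\qquad\rho_Q=w_Q\,r\,(r+D_Q)^{z-1}.$$
Let $k_Q$ be the number of centers within distance $r$ of $Q$.

Call $Q$ *far* if $D_Q\ge14r$. In that case $k_Q=0$, and we put $\theta_Q=1$. Otherwise $Q$ is *near*, and we put $\theta_Q=\max\{|c-a|/r:c\in C,\ |c-a|\le28r\}$.

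**Lemma 2.5** *(i) On $Q$, we have $w_Q|g_Q|\lesssim\theta_Q\rho_Q$, $\ w_Qr\operatorname{Lip}(g_Q)\lesssim\theta_Q\rho_Q$, and $w_Qr\operatorname{dc}(g_Q)\lesssim(1+k_Q)\rho_Q$.*

*(ii) $\sum_Q\theta_Q^{1/4}\rho_Q\lesssim kY$ and $\sum_Q(\theta_Q^{1/4}+k_Q)\rho_Q^2\lesssim kY^2$.*

*(iii) For $\kappa\le1/14$, the cubes with $r_Q<\kappa D_Q$ satisfy $\sum\rho_Q\lesssim\kappa kY$.*

*Proof:* (i) For a far cube, the first two bounds hold because $f_C$ is $O(D_Q^{z-1})$-Lipschitz within distance $7r$ of $a$. In a near cube, every point is served by a center within $28r$ of $a$, and hence within $\theta_Qr$ of $a$. For such a center $c$, the function $|x-c|^z-|x-a|^z$ has size $O(\theta_Qr^z)$ and Lipschitz constant $O(\theta_Qr^{z-1})$ on $Q$. Also $D_Q\le\theta_Qr$. The first two bounds follow.

For $z=2$, the function $g_Q$ is concave, which gives the third bound. For $z=1$, each of the $k_Q$ nearby centers contributes a convex $1$-Lipschitz function. The distance to the set of remaining centers becomes concave on $Q$ after subtracting $|x-a|^2/(2r)$. Now use the bound on $\operatorname{dc}$ of a minimum.

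(ii), (iii) We begin with the far cubes. Put $y_a=W_a\mathbf d(a,C)^z/\lambda$. The triangle inequality gives $\sum_ay_a\lesssim\nu_C(P)/\lambda=kY$. With $t=r_Q/D_Q$, activity gives $\rho_Q\lesssim\min\{u/t,\ y_at\}$. Each $a$ has $O(1)$ cubes of each size. Summing geometric series over the far cubes of $a$ yields $\sum\rho_Q\lesssim y_a$, $\ \sum\rho_Q^2\lesssim uy_a$ and $\sum_{t<\kappa}\rho_Q\lesssim\kappa y_a$.

Near cubes have $\rho_Q\lesssim u$, so it suffices to prove $\sum k_Q\lesssim k$ and $\sum_{\rm near}\theta_Q^{1/4}\lesssim k$. A center $c$ counted by $k_Q$ has $r_Q\le\mathbf d(c,A)\le8r_Q$, so it is counted $O(1)$ times.

For the other sum, order $A\cup C$ by farthest-point insertion, and let $\delta_x$ be the distance from $x$ to its predecessors ($\infty$ for the first point). Let $|c-a|=\theta_Qr=:\delta>0$. The points with $\delta_x>\delta/3$ form a prefix of the order, and both $a$ and $c$ are within $\delta/3$ of this prefix. Their nearest points in the prefix are distinct. The later one, $x$, has $\delta/3<\delta_x\le5\delta/3$ and lies within $O(r)$ of $Q$. Charge $Q$ to $x$. A point $x$ is charged by $O(1)$ cubes of each size $r\gtrsim\delta_x$, each for $O((\delta_x/r)^{1/4})$. Its total charge is $O(1)$. ■

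By the choice of the vectors $x_G$, we have $\mathcal E(C)=\sum_Q\mathcal E_Q$, where
$$\mathcal E_Q=\sum_{p\in Q}X(p)w_pg_Q(p),\qquad|\mathcal E_Q|\lesssim m_Q\theta_Q\rho_Q.\tag{2}$$
In particular, the cubes that are not dense contribute $O(kY)$ in total.

For a dense cube, write $m=m_Q$ and $h=m^{-1/d}$, so that $h^3m\le\sigma^2$. Here $\mathcal E_Q=\sum_{G\subset Q}\xi_G\sqrt{\pi_G}\,\tau_G$, where
$$\tau_G=\sum_px_G(p)w_pf_C(p)=\sum_px_G(p)w_pg_Q(p).$$
For convex $\varphi$, subtracting a supporting affine function at the mean of $G$ shows that $|\sum_px_G(p)w_p\varphi(p)|\le qw_QJ_\varphi(G)$. So Lemmas 2.3 and 2.5 give
$$|\tau_G|\lesssim\theta_Q\rho_Qh,\qquad\sum_{G\subset Q\text{ of level }M}\pi_G|\tau_G|\lesssim(1+k_Q)\rho_QM^{-1/(2d)}h^2m.\tag{3}$$
Multiplying these bounds and summing over the levels, we get
$$\sum_{G\subset Q}\pi_G\tau_G^2\lesssim\theta_Q(1+k_Q)\rho_Q^2\sigma^2.\tag{4}$$

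We next discretize the queries. A similar encoding is used in [HHLX26].

**Lemma 2.6** *There is a set of $\lambda^{O(k)}$ representative queries, not depending on $\xi$, such that every query $C$ has a representative $C'$ with $\nu_{C'}(P)\le2\nu_C(P)$ and $|\mathcal E(C)-\mathcal E(C')|\lesssim kY$.*

*Proof:* Call $Q$ *relevant* if $D_Q\le\lambda r_Q$. By (2) and Lemma 2.5 (iii), the other cubes contribute $O(kY)$. For each $a$, relevance is a threshold on the size of the cube. So there are at most $\prod_a(|P_a|+1)=\lambda^{O(k)}$ possible sets of relevant cubes.

For each $Q$, fix an $(r_Q/\lambda^2)$-net of the ball $B_Q$ of radius $2\lambda r_Q$ about $a_Q$. If a center lies in $B_Q$ for some relevant $Q$, record the smallest such $Q$ and the closest point of its net. The records form a set of at most $k$ pairs out of $O(n\lambda^{3d})$. Since $n=k\lambda$, there are $\lambda^{O(k)}$ such sets.

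Suppose that $C$ and $C'$ have the same relevant cubes and the same records. Let $Q$ be relevant and let $x\in Q\cup\{a_Q\}$. The center of $C$ closest to $x$ lies in $B_Q$, so it is within $2r_Q/\lambda^2$ of a center of $C'$. The same holds with $C$ and $C'$ exchanged. Thus $|f_C(x)-f_{C'}(x)|\lesssim r_Q^z/\lambda$, and the contributions of the relevant cubes differ by $O(\nu_{\rm opt}/\lambda)=O(kY)$.

From each class, choose a query whose price is at most twice the infimum over the class. ■

A union bound over the representatives costs a factor $\sqrt{\log\lambda}$. The next lemma avoids this factor when few centers are involved.

Assign each point to its closest center. The *type* of a group is the farthest pair $(c,c')$ among the centers assigned to its points, with $c=c'$ if there is only one. All ties are broken lexicographically.

**Lemma 2.7** *For each dense cube $Q$, a family of slabs of risk $O(m_Q)$ implies the following. For every $b$, every query $C$ with $b$ centers, and every set $\mathcal T$ of types,*
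$$\Big|\sum_{G\subset Q\text{ with type in }\mathcal T}\xi_G\sqrt{\pi_G}\,\tau_G\Big|\lesssim b^4\,\theta_Q^{1/4}\rho_Q\,\sigma .$$

*Proof:* Fix $b$ and a level $M$. A *piece* is the function on the groups of level $M$ that equals $\tau_G/\rho_Q$ on the groups of one type, and zero elsewhere. We claim that the pieces of all queries fall into $O(m)$ classes, each having an envelope of squared $L^2(\pi)$-norm $O(Mh^3m)$. Note that the groups of level $M$ meeting a given cell have total weight less than $2M$.

- A group of type $(c,c')$, with $c\ne c'$, lies within $O(hr)$ of the bisector of $c$ and $c'$. Up to precision $hr$, there are $O(h^{-d})$ hyperplanes meeting $Q$. Each is near $O(h^{1-d})=O(hm)$ cells, and $|\tau_G|/\rho_Q\lesssim h$ by (3).
- For type $(c,c)$ and $z=2$, we have $\tau_G=0$. For $z=1$, Taylor's formula gives $|\tau_G|/\rho_Q\lesssim h^2/(h+\mathbf d(c,G)/r)$. Classify by the cell of $c$, with one class for all $c$ farther than $r$ from $Q$. As $d\ge3$, the squared norm of the envelope is $O(Mh^4m)$.

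Once the $q$ points of $G$ are assigned to centers, the condition $\tau_G\ge t\rho_Q$ is semialgebraic of constant complexity. So the subgraph of a piece is a Boolean combination of $(2b)^{O(1)}$ polynomial inequalities of bounded degree in the $bd+1$ parameters $(C,\rho_Q)$. With $s$ such inequalities in $j$ parameters, the VC dimension is $O(j\log 2s)$ [GJ95]. Here it is $O(b^2)$.

A class whose subgraphs have VC dimension $V$, and which has envelope $F$, has $\delta\|F\|$-nets of size $(2/\delta)^{O(V)}$ in $L^2(\pi)$ [VW96, Theorem 2.6.7]. Identify $L^2(\pi)$ with Euclidean space through the factors $\sqrt{\pi_G}$, and divide the pieces by a suitable multiple of $\sqrt{Mh^3m}$. They then satisfy Lemma 2.2 with $B=c(b^2+\ln M)$, for a large constant $c$. The total risk over all $b$ and $M$ is $O(m)$.

By (3), a normalized piece $v$ has $|v|^2\lesssim\theta_QbM^{-1-1/(2d)}$. Its contribution to the sum in the lemma is therefore at most a constant times
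$$\rho_Q\sigma\sqrt{MB}\;|v|^{1-1/(4d)}\lesssim\rho_Q\sigma\sqrt{bB}\;\theta_Q^{1/4}M^{-1/(10d)}.$$
Sum over the levels and over the at most $b^2$ types. ■

**Theorem 2.8** *Let $d\ge3$ be fixed, and let $0<\varepsilon\le1/2$. For $k$-means, and also for $k$-median, every weighted set $P\subset\mathbb R^d$ has a weighted subset that is a $(k,\varepsilon)$-coreset of size*
$$O\Big(k\big(\min\{\log(1/\varepsilon),k^8\}/\varepsilon^2\big)^{d/(d+3)}\Big).$$

*Proof:* By (4) and Lemma 2.5 (ii), the contribution of the dense cubes to $\mathcal E(C)$ is Gaussian with variance $O(kY^2\sigma^2)$. For each representative, impose a slab at $\Theta(\sqrt{k\log\lambda})$ standard deviations. The total risk is at most $1$, and Lemma 2.6 gives $|\mathcal E(C)|\lesssim kY\sigma\sqrt{\log\lambda}$ for all queries. Alternatively, Lemmas 2.7 and 2.5 (ii) give $|\mathcal E(C)|\lesssim k^4\cdot kY\sigma$.

By (1) and Lemma 2.4, one round deletes a constant fraction of the points, with relative error
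$$O\Big(\lambda^{-(d+3)/(2d)}\sqrt{\min\{\log\lambda,k^8\}}\Big).$$
Repeat as long as $\lambda\ge K(\min\{\log(1/\varepsilon),k^8\}/\varepsilon^2)^{d/(d+3)}$. Since $\lambda$ decreases geometrically, the errors sum to $O(\varepsilon K^{-(d+3)/(2d)}\sqrt{\log K})$. For a large constant $K$ this is at most $\varepsilon/2$, so the compounded error is at most $\varepsilon$. ■

## 3 Coreset for k-median

Let $z=1$, so that $\rho_Q=w_Qr_Q\lesssim u$ for every cube and every query. The construction is unchanged. We show that all but a small part of the variance bound comes from groups to which Lemma 2.7 applies with few centers.

### 3.1 Preliminaries

Fix a query $C$ and a sufficiently small $\kappa>0$. A cube is *large* if $m_Q\ge\kappa^{-2d}$, in which case $h\le\kappa^2$. A large cube is *exposed* if $D_Q\le r_Q/\kappa$.

Let $Q$ be exposed. A group $G\subset Q$ of type $(c,c')$ is *long* if $|c-c'|\ge\kappa r_Q$, and *short* otherwise. It is *central* if $k_Q\ge1/\kappa$, or if one of its points is within $\sqrt\kappa\,r_Q$ of $C$.

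Let $\Delta_Q=O(hr_Q)$ bound the diameters of the groups in $Q$. Two centers *touch* in $Q$ if their closed Voronoi cells contain points of $\overline Q$ at distance at most $\Delta_Q$. Let $C_Q$ be the set of centers $c$ that touch, in $Q$, some center $c'$ with $|c-c'|\ge\kappa r_Q/2$.

### 3.2 Correctness

**Lemma 3.1** *$\sum_{Q\text{ exposed}}|C_Q|\lesssim\kappa^{-3d}k$.*

*Proof:* Fix $c$. For a cube with $c\in C_Q$, let $x$ and $x'$ be the witnessing points in the cells of $c$ and $c'$. Put $r=r_Q$ and $e=(c'-c)/|c'-c|$. We have $|x-c|\lesssim r/\kappa$ and $|c-c'|\lesssim r/\kappa$. Since $\langle x'-c,e\rangle\ge|c-c'|/2$, we also have $\langle x-c,e\rangle\ge\kappa r/8$. So the direction $\omega_Q$ of $x-c$ satisfies $\langle\omega_Q,e\rangle\gtrsim\kappa^2$.

Let $Q^*$ be another such cube, with $r_{Q^*}\ge\kappa^{-5}r$ and witness $x^*$ in the cell of $c$. Then $\langle x^*-c,e\rangle\le|c-c'|/2$ and $|x^*-c|\ge\kappa r_{Q^*}/8$. Hence $\langle\omega_{Q^*},e\rangle\le O(\kappa^3)$, and $|\omega_Q-\omega_{Q^*}|\gtrsim\kappa^2$.

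By packing on the sphere, only $O(\kappa^{-2(d-1)}\log(1/\kappa))$ cube sizes occur for $c$. For each size $r$, there are $O(\kappa^{-d})$ cubes within $O(r/\kappa)$ of $c$. ■

**Lemma 3.2** *Let $(c,c')$ be the type of a long group in $Q$. The queries $C$ and $C_Q$ have the same groups of type $(c,c')$ in $Q$, with the same values $\tau_G$.*

*Proof:* Every center that touches both $c$ and $c'$ belongs to $C_Q$. Let $Z$ be the set of pairs $(x,x')\in\overline Q^2$ with $|x-x'|\le\Delta_Q$, where $x$ is in the cell of $c$ and $x'$ is in the cell of $c'$. Define $Z'$ in the same way for the Voronoi diagram of $C_Q$.

The set $Z$ is a nonempty closed subset of the convex set $Z'$. For $(x,x')\in Z$, all the centers closest to $x$ or to $x'$ lie in $C_Q$, and the same is then true for nearby pairs. So $Z$ is also open in $Z'$, and $Z=Z'$.

A group of type $(c,c')$ for either query thus contains a pair in $Z$. All centers of $C$ closest to its points then lie in $C_Q$, so the two queries assign its points identically. ■

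**Lemma 3.3** *The central groups of $Q$ satisfy $\sum\pi_G\tau_G^2\lesssim\kappa^{1/(4d)}k_Q\rho_Q^2\sigma^2$.*

*Proof:* If $k_Q=0$, there are no central groups. Assume $k_Q\ge1$, scale so that $r_Q=1$, and write $f=f_C$.

Choose an integer constant $K$ such that every group meeting the cell with midpoint $x$ lies in the cross-polytope $O_x$ with vertices $x\pm Khe_i$. Put
$$\delta(x)=\sum_{i=1}^d\big(2f(x)-f(x+Khe_i)-f(x-Khe_i)\big),\qquad e(x)=\frac{h^2}{h+f(x)}.$$
On $O_x$, the function $f$ is within $\delta(x)+O(e(x))$ of an affine function. If $f(x)\le2Kh$, this follows from the Lipschitz property. Otherwise $f-|\cdot-x|^2/f(x)$ is concave on $O_x$. Its gap to a supporting function at $x$ is then largest at a vertex, and is at most the sum of the gaps at all vertices.

Sum over the cells meeting a box in $Q$ of side at most $s$, where $h\le s\le1$. The sum of $\delta(x)$ telescopes along grid lines to $O(s^{d-1}h^{2-d})$. For $h\le t\le1/2$, only $O(k_Q(t/h)^d)$ cells have $f(x)\le t$. Splitting at $t=sk_Q^{-1/d}/2$ gives $\sum e(x)\lesssim k_Q^{1/d}s^{d-1}h^{2-d}$. Therefore the groups of level $M$ meeting any of $j$ such boxes satisfy
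$$\sum\pi_G|\tau_G|\lesssim M\,js^2k_Q^{1/3}\,\rho_Qh^2m .$$

If $k_Q\ge1/\kappa$, take $j=s=1$. Otherwise take $j=k_Q$ and $s=2\sqrt\kappa$. In both cases $js^2k_Q^{1/3}\lesssim\kappa^{2/3}k_Q$. Together with (3), this bounds the sum in the lemma by a constant times
$$k_Q\rho_Q^2\sigma^2\sum_M\min\{M^{-1/(2d)},M\kappa^{2/3}\}\lesssim k_Q\rho_Q^2\sigma^2\kappa^{2/(6d+3)}.$$
Finally, $2/(6d+3)\ge1/(4d)$. ■

**Theorem 3.4** *For every fixed $d\ge3$ there is $\gamma>0$ such that, for $0<\varepsilon\le1/2$, every weighted set $P\subset\mathbb R^d$ has a weighted subset that is a $(k,\varepsilon)$-coreset for $k$-median of size*
$$O\Big(k\big(\min\{\log^{1-\gamma}(1/\varepsilon),k^8\}/\varepsilon^2\big)^{d/(d+3)}\Big).$$

*Proof:* By (2) and Lemma 2.5, the cubes that are not large contribute $O(\kappa^{-2d}kY)$ to $\mathcal E(C)$.

Call a group *tame* if it is long and its cube has $|C_Q|\le\kappa^{-3d-2}$. By Lemma 3.1, tame groups occur in $O(\kappa^{-3d}k)$ cubes. By Lemma 3.2, we may apply Lemma 2.7 in each of them to the query $C_Q$. So the tame groups contribute at most $\kappa^{-O(1)}ku\sigma$.

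Every other group in a large cube is of one of the following four kinds. We bound $\sum\pi_G\tau_G^2$ for each kind.

1. *Groups in cubes that are not exposed.* By (4), Lemma 2.5 (iii) and $\rho_Q\lesssim u$, the sum is $O(\kappa kY^2\sigma^2)$.
2. *Central groups.* By Lemma 3.3, the sum is $O(\kappa^{1/(4d)}kY^2\sigma^2)$.
3. *Groups in cubes with $k_Q<1/\kappa$ and $|C_Q|>\kappa^{-3d-2}$.* There are $O(\kappa^2k)$ such cubes, so (4) gives $O(\kappa kY^2\sigma^2)$.
4. *Short groups that are not central.* Let $G$ have type $(c,c')$. For every center $c''$ assigned to a point of $G$, the function $|x-c''|-|x-c|$ is $O(\sqrt\kappa)$-Lipschitz on the convex hull of $G$. On this hull, $|x-c|$ is within $O(h^2r_Q/\sqrt\kappa)$ of an affine function. Hence $|\tau_G|\lesssim\min\{\sqrt\kappa,\theta_Q\}\rho_Qh$. By (3) and Lemma 2.5 (ii), the sum is $O(\kappa^{1/4}kY^2\sigma^2)$.

For each representative, impose one slab at $\Theta(\sqrt{k\log\lambda})$ standard deviations on the joint contribution of these groups. By Lemma 2.6, every query then satisfies
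$$|\mathcal E(C)|\lesssim kY\sigma\big(\kappa^{-K}+\kappa^{1/(8d)}\sqrt{\log\lambda}\big)$$
for some constant $K\ge1$. With $\kappa=(\log\lambda)^{-1/(4K)}$ and $\gamma=1/(16dK)$, the right side is $O(kY\sigma(\log\lambda)^{(1-\gamma)/2})$. Iterate as in Theorem 2.8, which also supplies the bound with $k^8$. ■

## 4 Lower Bound on the Size of a Coreset

Apart from $z$, $f_C$ and $\nu_C$, the notation of this section is independent of the previous ones. We regard weighted sets as measures.

### 4.1 One Cube

#### 4.1.1 Construction

Let $h>0$ be small, let $1\le b\le\frac1{10}\ln(1/h)$ be an integer, and let $D\ge D_0$ for a large constant $D_0$. Put
$$\theta=h^{2/3},\qquad T=b^22^b,\qquad K=2d+5,\qquad\beta=b\,h^{(d+1)/2}.$$
For small $h$ we have $b^2T\le h^{-1/6}$.

**The points.** Let $\Gamma=h\mathbb Z^d\cap[-1,1]^d$. For $\chi\in\{\pm1\}^\Gamma$, let $P_\chi$ consist of the points $p$ with $\chi_p=1$, each of weight $h^d$.

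Let $\phi$ be a fixed smooth, even, nonnegative bump, rescaled to have integral $1$ and support in the ball of radius $h/2$. Norms and inner products of functions are taken in $L^2(\Omega)$, where $\Omega=[-3,3]^d$. Up to a function that does not depend on $\chi$, the convolution $\phi*P_\chi$ equals
$$g_\chi=\tfrac12h^d\sum_{p\in\Gamma}\chi_p\,\phi(\cdot-p).$$
For every real vector $\chi$ we have $\|g_\chi\|^2\lesssim h^d|\chi|^2$.

**The centers.** Let $\ell$ be affine, with $1/2\le|\nabla\ell|\le2$ and $|\ell(0)|\le1$. Let $\mu(\ell)$ be the positive root of $\mu^2|\nabla\ell|^2/4-\mu\ell(0)=D^2$, and let $c(\ell)=-\mu(\ell)\nabla\ell/2$. Then
$$|x-c(\ell)|^2=|x|^2+D^2+\mu(\ell)\,\ell(x).$$
Moreover $|c(\ell)|\le D+4$, $\ \mu(\ell)=\Theta(D)$, and $\ln\mu(\ell)$ is $O(1)$-Lipschitz in the coefficients of $\ell$.

Write $x=(x_1,\bar x)$. Split $[-3,3]$ into $b$ equal intervals $I_i$ with midpoints $m_i$, and let $\ell_i(y)=m_i^2-2m_iy$. The parameters of a query are $\omega=(s,t)\in[-\frac1{4d},\frac1{4d}]^{d-1}\times[-\frac1{4d},\frac1{4d}]$ and $\alpha,\alpha'\in\{1,\dots,T\}^b$. Put
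$$H=x_1-\langle s,\bar x\rangle-t,\qquad\mu_\pm=\mu(\pm H),\qquad\bar\mu=\mu_++\mu_-,$$
$$R_i=\theta\ell_i(x_2)-Kh\alpha_i,\qquad R'_j=\theta\ell_j(x_3)-Kh\alpha'_j .$$
The query $C$ consists of the $b$ centers $c(H+\bar\mu R_i/\mu_+)$ and the $b$ centers $c(-H+\bar\mu R'_j/\mu_-)$.

**The tests.** Let $\delta f(x)=f(x+he_1)-2f(x)+f(x-he_1)$, and define
$$v=-\frac{2}{z\bar\mu hD^{z-2}}\;\delta^{d+1}f_C .$$
Let $\Psi_0(y)=\max\{0,1-|y|\}$, and let $\Psi$ be obtained from $\Psi_0$ by taking $d$ second differences with unit step. Then $\Psi$ is supported on $[-d-1,d+1]$, and $|\widehat\Psi(y)|^2\lesssim\min\{1,y^{4d}\}\le|y|^{d-1}$.

Let $A(x)=(1+|x|^2/D^2)^{z/2-1}$. Let $\Omega_{ij}$ be the set of $x\in\Omega$ for which $x_2\in I_i$ and $x_3\in I_j$ are both at distance more than $h$ from the endpoints. For integers $|l|<T$, define
$$\psi_{ijl}=A\,\mathbf 1_{\Omega_{ij}}\,\Psi\Big(\frac{H+\theta\ell_i(x_2)-\theta\ell_j(x_3)}h-Kl\Big),\qquad\tilde v=\sum_{i,j}\psi_{i,j,\alpha_i-\alpha'_j}.$$

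#### 4.1.2 Correctness

We first show that $v$ is essentially a sum of $b^2$ terms, one for each facet.

**Lemma 4.1** *$\|v-\tilde v\|\lesssim h^{7/12}$.*

*Proof:* We work in $[-4,4]^d$. Write $\mathbf d(x,C)^2=|x|^2+D^2+\min\{U_+,U_-\}$, where $U_\pm$ are the minima of $\mu(\ell)\ell$ over the two bunches. Along a line parallel to $e_1$, the slope of $U_\pm$ is $\pm\mu_\pm+O(D\theta)$. Where $|H|\lesssim\theta$, we have $U_\pm=O(D\theta)$ and
$$U_+-U_-=\bar\mu\big(H+\min_iR_i-\min_jR'_j\big)+O(D\theta^2).$$
So $U_+$ and $U_-$ cross exactly once on the line, at
$$x_1=\zeta(\bar x)=\langle s,\bar x\rangle+t-\min_iR_i+\min_jR'_j+O(\theta^2).$$

Put $B(x)=\frac z2\mathbf d(x,C)^{z-2}$. For almost all $|y|\le h$,
$$\partial_1f_C(x+ye_1)=B(x)\big(2x_1+\mu_+-\bar\mu\,\mathbf 1[x_1+y>\zeta]\big)+O(D^{z-1}\theta).$$
Integrating gives $\delta f_C=-\bar\mu hB\,\Psi_0((x_1-\zeta)/h)+O(D^{z-1}\theta h)$. Where $|x_1-\zeta|\le h$, we have $B=\frac z2D^{z-2}A\,(1+O(\theta))$. Since $A$ is Lipschitz, taking $d$ more differences yields
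$$v=A\,\Psi((x_1-\zeta)/h)+O(\theta).$$

For $x_2\in I_i$, the smallest of $R_1,\dots,R_b$ is $R_i$, unless $x_2$ is within $O(bTh/\theta)$ of an endpoint. The same holds for $x_3$ and the $R'_j$. The exceptional $\bar x$ have measure $O(b^2Th/\theta)=O(h^{1/6})$.

For the other $\bar x$, the function $A\Psi((x_1-\zeta)/h)$ differs from $\tilde v$ by $O(\theta^2/h)$. For every $\bar x$, both functions are bounded and are supported on $x_1$-intervals of length $O(h)$. Hence $\|v-\tilde v\|^2\lesssim\theta^2+h(\theta^2/h)^2+h\cdot h^{1/6}\lesssim h^{7/6}$. ■

From now on $\chi,\omega,\alpha,\alpha'$ are independent and uniform. We favor the queries whose facets all correlate positively with $\chi$. Define
$$Z_{ijl}=\langle\psi_{ijl},g_\chi\rangle,\qquad W=\prod_{i,j}\big(1+\operatorname{sgn}Z_{i,j,\alpha_i-\alpha'_j}\big)\ge0,\qquad F_\chi=\mathbb E_{\omega,\alpha,\alpha'}[W\tilde v],$$
where $\operatorname{sgn}0=0$.

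**Lemma 4.2** *$\mathbb EW=1$, $\ \mathbb E\langle F_\chi,g_\chi\rangle\gtrsim\beta$, and $\mathbb E\|F_\chi\|^2\lesssim\beta^2$.*

*Proof:* Fix $\omega$. By the choice of $K$ and of the margins, no bump $\phi(\cdot-p)$ meets the supports of two different $\psi_{ijl}$. So the $Z_{ijl}$ are independent and symmetric. Thus $\mathbb E_\chi W=1$, and
$$\mathbb E_\chi[W\langle\tilde v,g_\chi\rangle]=\sum_{i,j}\mathbb E_\chi|Z_{i,j,\alpha_i-\alpha'_j}|.$$

At least $b/6$ of the intervals meet $[-1,1]$ in length at least $1/b$. If $I_i$ and $I_j$ both do, then $\Omega(h^{1-d}/b^2)$ lines of $\Gamma$ parallel to $e_1$ run through $\Omega_{ij}$ at distance more than $h$ from its sides.

On such a line, the values of $\psi_{ijl}*\phi$ are $A\,\delta^da+O(h)$, where $a$ is the sequence of values of the corresponding smoothed translate of $\Psi_0$. This sequence is supported on $O(1)$ consecutive points with $|x_1|\le1/2$. It has sum $1$, because the integer translates of $\Psi_0$ sum to $1$. Since $\delta^d$ is injective on finitely supported sequences, $|\delta^da|\gtrsim1$.

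Hence $\operatorname{Var}Z_{ijl}\gtrsim h^{d+1}/b^2$. Khintchine's inequality gives $\mathbb E|Z_{ijl}|\gtrsim\beta/b^2$, and the second claim follows.

For the last claim, write $F_\chi=\mathbb E_\omega\sum_{ijl}M_{ijl}\psi_{ijl}$, where $M_{ijl}=\mathbb E_{\alpha,\alpha'}\big[W\,\mathbf 1[\alpha_i-\alpha'_j=l]\big]$. Let $(y,y')$ be the difference of two independent copies of $(\alpha,\alpha')$. Its coordinates are independent, and each takes any given value with probability at most $1/T$. Let $N$ be the number of pairs $(i',j')$ with $y_{i'}=y'_{j'}$. Independence of the signs gives
$$\mathbb E_\chi\sum_lM_{ijl}^2\le\mathbb E\big[2^N\,\mathbf 1[y_i=y'_j]\big]\le\Big(1+\frac{b2^b}T\Big)^b\cdot\frac2T\Big(1+\frac1T\Big)^b\lesssim\frac1T.\tag{5}$$
For the middle step, condition on $y'$. Each index $i'\ne i$ contributes a factor of at most $1+b2^b/T$. The index $i$ contributes at most $2^{|\{j':\,y'_{j'}=y'_j\}|}/T$, which we then average over $y'$.

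Now let $f\in L^2(\Omega)$ and $f_{ij}=A\mathbf 1_{\Omega_{ij}}f$. The terms $\theta\ell_i$, $\theta\ell_j$ and $Kl$ merely translate $(s,t)$. Apply Plancherel's identity in $t$, and substitute $\bar y=-y_1s$, to get
$$\begin{aligned}\mathbb E_\omega\langle\psi_{ijl},f\rangle^2&\lesssim\int_{\mathbb R^d}\Big|\int f_{ij}(x)\,\Psi\Big(\frac{x_1-\langle s,\bar x\rangle-t}h\Big)dx\Big|^2ds\,dt\\&\lesssim\int h^2|\widehat\Psi(hy_1)|^2\,|y_1|^{1-d}\,|\widehat{f_{ij}}(y)|^2\,dy\ \lesssim\ h^{d+1}\|f_{ij}\|^2.\end{aligned}$$
The sum of these over $i,j,l$ is $O(Th^{d+1}\|f\|^2)$. By Cauchy–Schwarz, $\|F_\chi\|^2\lesssim Th^{d+1}\,\mathbb E_\omega\sum_{ijl}M_{ijl}^2$. Now apply (5). ■

**Lemma 4.3** *Let $\eta>0$ be a small constant. Consider the weighted sets $S\subset[-2,2]^d$ with at most $\eta h^{-d}$ points and total weight $O(1)$. The functions $\phi*S$ have an $O(\sqrt\eta)$-net in $L^2$ of size $\exp(O(\sqrt\eta\,h^{-d}))$.*

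*Proof:* For each grid cell $Q$ of side $h$, let $j_Q$ be the weight of $S\cap Q$ divided by $h^d$, rounded up. At most $\eta h^{-d}$ of these integers are nonzero, and their sum is $O(h^{-d})$. So there are $\exp(O(\eta\log(1/\eta)h^{-d}))$ choices for them.

After rescaling by $1/h$, the function $\phi*(S\cap Q)$ is supported in a box of constant size, and its derivatives of order at most $2d$ are $O(j_Q)$. The unit ball of $C^{2d}$ on a box has uniform $t$-nets of size $\exp(O(t^{-1/2}))$ [KT59]. So $\exp(O(\sqrt{j_Q}))$ functions approximate this piece to within $1$.

By Cauchy–Schwarz, $\sum_Q\sqrt{j_Q}\lesssim\sqrt\eta\,h^{-d}$. The combined error is bounded, and is supported on a set of volume $O(\eta)$. ■

A *local query* is a nonempty set of at most $2b$ centers within distance $2D$ of the origin. Let $\Delta(P,S)$ be the supremum of $|\int(f_C-f_{C'})\,d(P-S)|$ over pairs of local queries.

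**Lemma 4.4** *There is a constant $\eta>0$ such that, for small $h$, some $\chi$ has the following property. Every weighted set $S\subset\mathbb R^d$ with at most $\eta h^{-d}$ points satisfies*
$$\Delta(P_\chi,S)>\eta\,D^{z-1}\,b\,h^{(d+3)/2}.$$

*Proof:* Suppose that every $\chi$ has such a set $S=S_\chi$ with $\Delta:=\Delta(P_\chi,S)\le\eta D^{z-1}h\beta$. Let $S^{\rm in}$ be its part in $[-2,2]^d$, and let $S^{\rm out}$ be the rest.

For $e=\pm e_i$, compare the queries $\{-De\}$ and $\{-De,(D+2)e\}$. Their squared distances differ by $4(D+1)\max\{0,\langle x,e\rangle-1\}$, which vanishes on $P_\chi$. Summing over $e$ gives
$$\int(D+|x|)^{z-1}\,dS^{\rm out}\lesssim\Delta.\tag{6}$$
The function $f_{\{De\}}+f_{\{-De\}}-2f_{\{0\}}$ is nonnegative everywhere, and is $\Theta(D^z)$ on $[-2,2]^d$. Hence $S^{\rm in}$ has weight $O(1)$.

Put $y_\chi=\phi*(P_\chi-S^{\rm in})$. The function $v*\phi$ is a signed average of functions $f_C$ of local queries. Its coefficients sum to zero and have total variation $O(D^{1-z}/h)$. Also, $|v*\phi(x)|\lesssim D^{1-z}(D+|x|)^{z-1}$. Together with (6), this gives
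$$|\langle v,y_\chi\rangle|\lesssim D^{1-z}\Delta/h\le\eta\beta.\tag{7}$$

Next consider the seminorm $\|f\|_*=\sup|\langle v-\tilde v,f\rangle|$, with the supremum over all parameters. The functions $v-\tilde v$ have norm $O(h^{7/12})$. They form $T^{2b}$ families, each $O(1/h)$-Lipschitz in $\omega$. By Dudley's entropy integral, their Gaussian width is $w\lesssim h^{7/12}\log(1/h)$.

The dual Sudakov inequality [PT86] states that the Euclidean unit ball is covered by $\exp(O(w^2/t^2))$ balls of radius $t$ in this seminorm. Take $t=\eta\beta$. Then $w^2/t^2\lesssim\eta^{-2}h^{1/6}\log^2(1/h)\,h^{-d}$. So for small $h$, a ball of radius $O(1)$ in $L^2(\Omega)$ splits into at most $\exp(\eta h^{-d})$ parts of $\|\cdot\|_*$-diameter $O(\eta\beta)$.

By Lemma 4.3, write $\phi*S^{\rm in}=n_\chi+r_\chi$, where $n_\chi$ is in the net and $\|r_\chi\|\lesssim\sqrt\eta$. The *code* of $\chi$ consists of $n_\chi$ and the part containing $g_\chi-r_\chi$. There are $\exp(O(\sqrt\eta\,h^{-d}))$ codes.

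Given $\chi$, choose $\chi'$ uniformly among the sign vectors with the same code. Then $y_\chi-y_{\chi'}=(g_\chi-r_\chi)-(g_{\chi'}-r_{\chi'})$. By (7) and the choice of the parts, $|\langle\tilde v,y_\chi-y_{\chi'}\rangle|\lesssim\eta\beta$ for all parameters. Since $W\ge0$ and $\mathbb EW=1$,
$$\mathbb E\langle F_\chi,y_\chi-y_{\chi'}\rangle\le O(\eta\beta).\tag{8}$$

Let $\bar\chi$ be the mean of the sign vectors with the same code as $\chi$, and let $\varrho$ be their density in $\{\pm1\}^\Gamma$. Jensen's inequality and $\cosh t\le e^{t^2/2}$ give $e^{|\bar\chi|^2}\le\varrho^{-1}e^{|\bar\chi|^2/2}$. So $\mathbb E|\bar\chi|^2$ is at most twice the logarithm of the number of codes, and $\mathbb E\|g_{\bar\chi}\|^2\lesssim\sqrt\eta$.

By Lemma 4.2 and Cauchy–Schwarz, the left side of (8) equals
$$\mathbb E\langle F_\chi,g_\chi\rangle-\mathbb E\langle F_\chi,\,g_{\bar\chi}+r_\chi-r_{\chi'}\rangle\ge\big(\Omega(1)-O(\eta^{1/4})\big)\beta .$$
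This contradicts (8) when $\eta$ is small. ■

### 4.2 Extending to k Centers

**Theorem 4.5** *Let $d\ge3$ be fixed, let $k\ge2$, and let $\varepsilon$ be sufficiently small in terms of $d$. Put $\Lambda=\min\{k,\log(1/\varepsilon)\}$. There is a point set in $\mathbb R^d$ for which every $(k,\varepsilon)$-coreset for $k$-means has size*
$$\Omega\Big(k\big(\Lambda/\varepsilon^2\big)^{d/(d+3)}\Big),$$
*and a point set for which every $(k,\varepsilon)$-coreset for $k$-median has size*
$$\Omega\Big(k\big(\Lambda^{(d-1)/(d+1)}/\varepsilon^2\big)^{d/(d+3)}\Big).$$
*The coresets may use arbitrary points of $\mathbb R^d$.*

*Proof:* For $k\ge4$, let $b=\lfloor\min\{k/4,\ \ln(1/\varepsilon)/(10d+30)\}\rfloor$. For $k\le3$, let $b=1$. In both cases $b=\Theta(\Lambda)$. Choose

- $D=D_0\sqrt b$ and $J=1$ for $k$-means;
- $D=D_0$ and $J=\lfloor b^{1/(d+1)}\rfloor^d$ for $k$-median.

Put $N=\lfloor k/(2J)\rfloor$ and $N'=\max\{1,\lfloor k/(4b)\rfloor\}$. Then
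$$N'\le\lceil N/2\rceil,\qquad2bN'+J(N-N')\le k,\qquad NJ^{-z/d}\lesssim N'D^z .$$
Define $h$ by $bh^{(d+3)/2}=K'\varepsilon D$, for a large constant $K'$. For small $\varepsilon$ we have $h\le\varepsilon^{1/(d+3)}$, so Lemma 4.4 applies. Let $P$ consist of $N$ translates of the set $P_\chi$ it provides, with origins at mutual distance at least $4R$, where $R=D/\varepsilon$. All weights are equal, so $P$ can be viewed as unweighted.

Suppose that $S$ is a coreset with at most $\eta Nh^{-d}/2$ points. At least half of the copies have at most $\eta h^{-d}$ points of $S$ within distance $R$ of their origin. Select $N'$ of them. For each, Lemma 4.4 gives two local queries, which we order so that the signed error of the first exceeds that of the second by $\eta K'\varepsilon D^z$. Serve each remaining copy by a fixed grid of $J$ centers.

This defines two queries $C^+$ and $C^-$, each of price $O(N'D^z+NJ^{-z/d})=O(N'D^z)$ on $P$, and hence also on $S$. A point within $R$ of an origin is served by the centers of that copy. For any other point of $S$, the two queries agree up to a factor $1+O(D/R)=1+O(\varepsilon)$.

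So the signed errors of $C^+$ and $C^-$ differ by at least $(\eta K'-O(1))\,\varepsilon N'D^z$. The coreset property bounds this difference by $O(\varepsilon N'D^z)$, which is a contradiction for large $K'$. Therefore
$$|S|\gtrsim Nh^{-d}\gtrsim\frac kJ\Big(\frac b{\varepsilon D}\Big)^{2d/(d+3)}.$$
Substituting $D$ and $J$ gives the two bounds. ■

Theorems 2.8 and 4.5 together give the following.

**Theorem 4.6** *Fix $d\ge3$, and let $\varepsilon$ be sufficiently small. For $k\ge\log(1/\varepsilon)$, the worst-case size of a smallest $(k,\varepsilon)$-coreset for $k$-means in $\mathbb R^d$ is*
$$\Theta\Big(k\big(\varepsilon^{-2}\log(1/\varepsilon)\big)^{d/(d+3)}\Big).$$
*For every constant $k\ge2$, it is $\Theta(\varepsilon^{-2d/(d+3)})$, for both $k$-means and $k$-median.*

## 5 Conclusions

In three or more dimensions, the logarithm in the size of a $k$-means coreset is forced by the problem, and $k$-median needs a strictly smaller power of it. The difference comes from distant centers. Under squared distances they amplify the error on a cube, and under plain distances they do not.

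Our bounds are not tight in every range, and we have not addressed running time. The following questions remain.

1. What is the right power of $\log(1/\varepsilon)$ for $k$-median? For $k\ge\log(1/\varepsilon)$, our bounds differ by less than a factor of order $\log^{1/4}(1/\varepsilon)$.
2. What is the right dependence on $k$ when $k$ grows, but more slowly than $\log(1/\varepsilon)$? Theorem 4.5 shows that it is superlinear. We did not optimize the term $k^8$.
3. Can coresets of these sizes be computed in near-linear time?
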